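# The number of Pareto faces in the multi-objective optimization of gene regulatory networks with $k$ signals

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal expression levels of a gene that responds monotonically to $k$ signals form the Pareto front of a linear problem with partial order constraints. No algorithm can list this front in fewer steps than it has faces. Let $f_k(p)$ be the largest possible number of faces when expression is to be maximized in $p$ stress environments and minimized in any number of others. We determine $f_k(p)$ up to a factor $e^{o(p)}$ for every fixed $k\ge3$. It is $p!/(\ln p)^p$ for three signals and $p!/\lambda_k^p$ for $k\ge4$. Here $\lambda_4=4\ln(4/3)$, and in general $\lambda_k$ is an explicit function of the largest edge density of graphs of order dimension $k$. For two signals, $f_2(p)$ lies between the Catalan number $C_p$ and $5^p$, and $C_p$ is the exact maximum when the stress environments are isolated. These lower bounds are attained on complete grids of signals. We also show that with two signals a front of dimension $r$ has at most $49^r$ faces, whatever the number of environments, and can have $8^{r-o(r)}$.

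## 1. Introduction

A gene that is useful in some environments and costly in others is subject to one objective per environment. If its response to the signals is monotone (Angeli and Sontag, 2003), these objectives cannot in general be met together. Nghe, Mulder and Tans (2018) formalized the resulting trade-offs as a linear multi-objective problem under partial order constraints, and proposed an edge contraction algorithm for listing the faces of its Pareto front. They report a running time of $O(N^4N_P)$ for $N$ environments and $N_P$ faces.

The factor $N_P$ limits any improvement of this result. Nghe et al. note that $N_P=1$ for one signal and that $N_P$ can be exponential in general, and they tabulate it for a $4\times4$ grid of two signals. They do not determine how large it can be. We answer this question in terms of the number of signals and the number of environments in which the gene is needed.

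The closest earlier results concern the encoding of range maxima. The positions of the maxima in all intervals of a sequence are described by a Cartesian tree (Vuillemin, 1980), and so are counted by the Catalan numbers. Maxima and minima together are counted by the Baxter numbers (Gawrychowski and Nicholson, 2015). For $n$ weighted points in the plane, Farzan, Munro and Raman (2012) showed that maxima over quadrants can be encoded in $O(n)$ bits, whereas three-sided ranges need $\Omega(n\log n)$ bits. Our treatment of two signals adapts their sweep.

Bounds of the form $\Theta(n\log n)$ do not distinguish three signals from four or more. We obtain sharp estimates by relating faces to the order dimension of graphs (Schnyder, 1989; Agnarsson, Felsner and Trotter, 1999). For $k\ge4$ we also apply the symmetrization of Zykov (1949) to the independence polynomial at negative arguments, the regime studied by Scott and Sokal (2005).

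Section 2 recalls the model, and section 3 relates faces to a counting problem on point sets. Section 4 states the main theorem and gives the extremal instances. Section 5 bounds the number of faces by the dimension of the front, and section 6 gives applications. The upper bounds are proved in the appendices.

## 2. Stress environments in gradients of signals

An environment is a point of $\mathbb R^k$ whose coordinates are signal intensities. After changing the sign of the repressing signals, expression is nondecreasing for the coordinatewise order $\le$.

An *instance* consists of two disjoint finite sets $A,B\subset\mathbb R^k$. In a *stress environment* $a\in A$, for example one containing an antibiotic, the expression level $x_a\in[0,1]$ is to be maximized. In a *cost environment* $b\in B$, the level $y_b\in[0,1]$ is to be minimized. A vector $(x,y)$ is feasible if it is nondecreasing on $A\cup B$. We write $p=|A|$ and $N=|A|+|B|$.

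For $S\subset\mathbb R^k$ and $q\in\mathbb R^k$, put $S_q=\{s\in S:s\le q\}$. A stress environment $a$ is *isolated* if $A_b=A_a$ for some $b\in B$. This holds for point-like stress patches in a finely sampled gradient, where $b$ can be taken just above $a$. Inside a larger patch it usually fails.

## 3. Notations and formulation of the problem

### 3.1. Pareto optimality

We use the conventions $\min\emptyset=1$ and $\max\emptyset=0$.

**Property 1.** *The Pareto front consists of the vectors of $[0,1]^{A\cup B}$ such that*
$$x_a=\min_{b\ge a}y_b\quad(a\in A),\qquad y_b=\max_{a\le b}x_a\quad(b\in B).\tag{1}$$

In a feasible vector, replacing $x$ by the first right-hand side preserves feasibility and worsens no objective. The same holds for $y$, so (1) is necessary.

Conversely, (1) implies feasibility. The only case needing a check is $b\le a$ with neither extremum empty. Then $y_b=x_{a'}$ and $x_a=y_{b'}$ for some $a'\le b\le a\le b'$, so $y_b\le x_a$. Finally, if a feasible $(x',y')$ has $x'\ge x$ and $y'\le y$, then $x'_a\le\min_{b\ge a}y'_b\le x_a$. Thus $x'=x$, and likewise $y'=y$.

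***Faces.*** A *conflict* is a pair $a\le b$ with $a\in A$ and $b\in B$. It is *tight* if $x_a=y_b$. Environments in no conflict have constant expression on the front, and we discard them. By (1), a vector of $[0,1]^{A\cup B}$ is then on the front exactly when $x_a\le y_b$ for every conflict and every environment belongs to a tight conflict.

Let $T$ be the set of tight conflicts at some point of the front. Imposing equality on $T$ defines a convex subset $F_T$ of the front. Every convex subset lies in such a set, namely the one obtained from any of its relative interior points. The *faces*, defined as the maximal convex subsets, are therefore the sets $F_T$ with $T$ minimal under inclusion.

The dimension of $F_T$ is the number of connected components of the bipartite graph $T$. A *generic* point of $F_T$ takes distinct values on distinct components. The partition into components determines $T$.

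**Property 2.** *If $F_T$ is a face, every component of $T$ is a complete bipartite graph.*

Take a generic point and a component $K$. Choose $a\in K\cap A$ with the fewest tight neighbours, and call this set of neighbours $B_0$. Suppose $B_0\ne K\cap B$. Raise by a small amount the values on $B_0$ and on all stress environments whose tight neighbours lie in $B_0$. All inequalities still hold, and every environment keeps a tight neighbour. Since $K$ is connected, some tight conflict is lost, which contradicts minimality.

### 3.2. Patterns

The *pattern* of an ordering of a finite set $S\subset\mathbb R^k$ records the last element of every nonempty set $S_q$. An ordering is *monotone* if it extends $\le$. Let $h_k(n)$ be the largest number of patterns of a set of $n$ points, over all its orderings, with $h_k(0)=1$.

**Property 3.** *(a) If the monotone orderings of $p$ points of $\mathbb R^k$ have $M$ patterns, then some instance with $A\cup B=\{1,\dots,2p\}^k$ and $p$ stress environments, all isolated, has at least $M$ faces.*

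*(b) In every instance, the number of faces of dimension $r\ge1$ is at most*
$$\binom pr\min\{r!,\ h_k(r)\,r^{p-r}\}.$$

For (a), replace the $j$th smallest value of each coordinate by $2j-1$. Let $A$ be the resulting set and $B$ the rest of the grid. Every nonempty $A_q$ equals $A_b$ for some $b$ with even coordinates, so all stress environments are isolated.

Give $A$ increasing values along a monotone ordering and put $y_b=\max_{a\le b}x_a$. This vector satisfies (1). Each cost environment that is not discarded has exactly one tight conflict, so the tight set is minimal. It also determines the pattern.

For (b), choose one stress environment in each component of a face. Order the set $S$ of these *representatives* by their values at a generic point. This ordering is monotone. By Property 2, each $b$ belongs to the component of the last element of $S_b$. The face is thus determined by $S$, the pattern, and the components of the at most $p-r$ other stress environments. It is also determined by $S$ and the ordering alone, since each $a$ belongs to the lowest component containing some $b\ge a$.

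### 3.3. Graph representation

***Witnesses.*** Write $u\vee v$ for the coordinatewise maximum. For a finite $R\subset\mathbb R^k$, the graph $G(R)$ joins $u$ and $v$ if no third point $w\in R$ satisfies $w\le u\vee v$. For each nonadjacent pair, fix one such $w$ and call it the *witness* of the pair.

**Property 4.** *Suppose that an ordering of $R$ begins with a set $X$ containing no pair together with its witness. Then its pattern is determined by $X$, the orientation it induces on the edges inside $X$, and its pattern on $R\setminus X$.*

If $R_q$ meets $R\setminus X$, its last element is given by the pattern on $R\setminus X$. Otherwise $R_q\subseteq X$ is a clique, because the witness of two of its points would also lie in $R_q$. Its last element is then given by the orientation.

***Dimension of a graph.*** A graph has *dimension at most $k$* if its vertices and edges, ordered by incidence, embed as a partially ordered set in $\mathbb R^k$.

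**Property 5.** *Deleting at most $|R|$ edges from $G(R)$, and then its isolated vertices, leaves a graph of dimension at most $k$.*

If an edge joins comparable points $u<v$, then $u$ is the only point strictly below $v$. There are at most $|R|$ such edges, and we delete them. Every other edge joins two minimal points of $R$. Representing the edge $uv$ by $u\vee v$ gives the embedding.

We use two published results on dimension:

- A graph has dimension at most 3 if and only if it is planar (Schnyder, 1989).
- The largest number of edges of an $n$-vertex graph of dimension at most 4 is $(3/8+o(1))n^2$ (Agnarsson et al., 1999).

For $k\ge4$, let $\chi_k$ be the largest $\chi$ such that every complete $\chi$-partite graph has dimension at most $k$. This number is finite. Indeed, by the Erdős–Szekeres theorem, a large set of points contains three that are monotone in every coordinate, and the middle one lies below the join of the other two.

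By the Erdős–Stone theorem, the largest edge density of graphs of dimension at most $k$ tends to $1-1/\chi_k$. In particular, $\chi_4=4$.

***Formulation of the problem.*** Determine $f_k(p)$, the largest number of faces over all instances with $k$ signals and $p$ stress environments.

## 4. Fronts with the largest number of faces

### 4.1. Main result

Let $C_p=\frac1{p+1}\binom{2p}p$, which is $4^{p-o(p)}$.

**Theorem 1.**

*(i) For two signals, $C_p\le f_2(p)\le5^p$. Among instances whose stress environments are all isolated, the maximum is exactly $C_p$.*

*(ii) For three signals, as $p\to\infty$,*
$$f_3(p)=\frac{p!}{(\ln p)^p}\,e^{o(p)}.$$

*(iii) For every fixed $k\ge4$, as $p\to\infty$,*
$$f_k(p)=\frac{p!}{\lambda_k^{\,p}}\,e^{o(p)},\qquad\lambda_k=\chi_k\ln\frac{\chi_k}{\chi_k-1}.$$
*In particular, $\lambda_4=4\ln(4/3)=1.1507\ldots$*

*All three lower bounds are attained on the complete grid $\{1,\dots,2p\}^k$, with isolated stress environments.*

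The upper bounds are proved in Appendix A. For the lower bounds, by Property 3(a), it suffices to find point sets whose monotone orderings have many patterns.

### 4.2. Extremal instances

***Two signals.*** Take the antichain of points $(i,-i)$ for $1\le i\le p$. All its orderings are monotone, and the sets $S_q$ are the intervals. The patterns are therefore the Cartesian trees on $p$ nodes, of which there are $C_p$.

***Three signals.*** Put $\ell=\lfloor p/\ln p\rfloor$ and $m=p-\ell$. Take a chain and an antichain:
$$c_i=(0,0,i)\quad(1\le i\le\ell),\qquad e_j=(j,\,m+1-j,\,0)\quad(1\le j\le m).$$
Every $e_j$ is incomparable with every $c_i$, so it can be placed independently in any of the $\ell+1$ gaps of the chain. The points below $e_j\vee c_i$ are $e_j,c_1,\dots,c_i$, so the pattern records whether $e_j$ precedes $c_i$. The number of patterns is therefore at least
$$(\ell+1)^{p-\ell}\ge\Big(\frac p{\ln p}\Big)^{p-p/\ln p}\ge\Big(\frac p{e\ln p}\Big)^p=\frac{p!}{(\ln p)^p}\,e^{o(p)}.$$

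***Four or more signals.*** Write $\chi=\chi_k$. Consider pairs consisting of a $\chi$-colouring of $p$ labelled vertices and an acyclic orientation of the resulting complete multipartite graph. Such a pair is the same as an ordered partition into nonempty monochromatic blocks, with different colours on consecutive blocks. The exponential generating function of these objects is
$$\frac{\chi(e^z-1)}{1-(\chi-1)(e^z-1)}.$$
It has a unique pole of smallest modulus, a simple pole at $z_0=\ln(\chi/(\chi-1))$. There are thus $\Theta(p!\,z_0^{-p})$ pairs. One of the $\chi^p$ colourings then gives a graph with $\Omega(p!/\lambda_k^p)$ acyclic orientations.

Embed this graph in $\mathbb R^k$, as the definition of $\chi_k$ allows. Its vertices form an antichain, so every ordering is monotone. The pattern at the point representing an edge gives the orientation of that edge. Distinct acyclic orientations therefore give distinct patterns.

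***Larger patches.*** The isolation assumption in (i) cannot be dropped. Take stress environments $(i,-i)$ for $i<p$, and one more stress environment below all of them. Take cost environments $(j+\frac14,-i+\frac14)$ for $1\le i\le j<p$. By (1), the extra stress environment takes the minimum of the other $p-1$ values. A face is then a Cartesian tree with a marked leaf. There are $(p-1)C_{p-2}$ of these, which exceeds $C_p$ for $p\ge14$.

## 5. Complexity of the front in terms of its dimension

Large stress patches can have a large $p$ and still leave few trade-offs. The dimension of the front, which is the largest dimension of a face, is then a better parameter. Nghe et al. (2018, section 6.2) tabulate it together with the number of faces for two signals. In that setting, the dimension bounds the number of faces.

**Theorem 2.** *With two signals, a Pareto front of dimension $r$ has at most $49^r$ faces, whatever $p$ and $N$. Some such fronts have $8^{r-o(r)}$ faces. With three signals, some fronts of dimension $r$ have $r^{r-o(r)}$ faces.*

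The upper bound is proved in Appendix B. The statement for three signals follows from section 4.2, where the front has dimension $p$.

For the lower bound with two signals, take
$$a_{ij}=(i-\tfrac14,\,-j-\tfrac14),\qquad b_{ij}=(j+\tfrac14,\,-i+\tfrac14)\qquad(1\le i\le j\le r).$$
A stress environment and a cost environment conflict exactly when their index intervals meet. Hence every conflict has one of the points $(i,-i)$ between its two ends. Equation (3) of Appendix B shows that each point of the front has the form
$$x_{a_{ij}}=\min(z_i,\dots,z_j),\qquad y_{b_{ij}}=\max(z_i,\dots,z_j),\qquad z\in[0,1]^r.$$
Conversely, all these vectors satisfy (1).

The front thus has dimension $r$. When the $z_i$ are distinct, the tight set has $r$ components and is therefore minimal. It records the positions of the minimum and the maximum in every interval. The number of possibilities is the $r$th Baxter number (Gawrychowski and Nicholson, 2015), which is $\Theta(8^r/r^4)$.

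## 6. Applications

### 6.1. Running times

With two signals, any algorithm that spends polynomial time per face lists the whole front in time $\min(5^p,49^r)\,N^{O(1)}$.

With three signals, no listing algorithm runs in time $c^pN^{O(1)}$ or $c^rN^{O(1)}$ for any constant $c$. The grid of section 4.2 has only $N=8p^3$ environments, and at least $(p/(e\ln p))^p$ faces.

### 6.2. Encoding dominance maxima

Suppose that $n$ known points of $\mathbb R^k$ carry distinct weights, and that we must store enough to identify the heaviest point below any query point. In the worst case this takes $\lceil\log_2h_k(n)\rceil$ bits. Section 4.2 and Appendix A determine this quantity up to $o(n)$ bits. It is
$$\log_2n!-n\log_2\ln n\quad(k=3),\qquad\log_2n!-n\log_2\lambda_k\quad(k\ge4\text{ fixed}).$$

## 7. Discussion and conclusion

The worst-case number of faces changes twice as signals are added beyond two. With two signals it is exponential in the number of stress environments. With three, a single chain of stress environments can be compared with all the others, which makes the growth factorial, but planarity costs a factor $\ln p$ per environment. With four or more, the graph of comparisons can be dense, and only a constant factor per environment is lost.

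For each fixed $k\ge3$, point-like stress patches are extremal up to a factor $e^{o(p)}$. For two signals we have not determined the growth constants in general. They lie in $[4,5]$ as a function of $p$, and in $[8,49]$ as a function of $r$. For $k\ge5$, evaluating $\lambda_k$ requires the integer $\chi_k$, which is a separate question about graph dimension.

## Appendix A. Proof of the upper bounds in Theorem 1

Steps 1 and 2 treat two signals. Steps 3 and 4 bound $h_k$ for $k=3$ and $k\ge4$. Step 5 transfers these two bounds from patterns to faces.

**Step 1: a sweep in the plane**

Let $S$ be a set of $n$ points in the plane, and let $z:S\to\mathbb R$ be nondecreasing. The *weak pattern* of $z$ records the set of maximizers in every $S_q$. We claim that there are at most $7^n$ weak patterns, and that at most $C_n$ of them come from injective functions.

We may assume that no two points share a coordinate. To arrange this, fix a monotone ordering and add $i\varepsilon$ to both coordinates of its $i$th point. For small $\varepsilon$, the partial order is unchanged and every set $S_q$ is still of that form.

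Insert the points from left to right. For each height $\eta$, maintain the set of maximizers among the inserted points of height at most $\eta$. The maximum value is a nondecreasing step function of $\eta$, and we call its steps *levels*. By monotonicity, a new point has a value at least equal to the current maximum at its height. There are three cases.

1. It equals that maximum. The point joins the maximizers in the rest of its level, and the number of levels is unchanged.
2. It exceeds that maximum (or none exists), exceeds the next $j\ge0$ levels, and is smaller than any further level. It replaces those $j$ levels by a new one, a change of $1-j$.
3. As in case 2, except that it equals the following level. It joins the maximizers of that level and extends the level downwards, a change of $-j$.

The case and the value of $j$ determine the update, so their sequence determines the weak pattern. Give each choice the weight $2^{\text{change}}$. The total change is nonnegative, so every realized sequence has weight at least 1. The number of sequences is therefore at most
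$$\Big(1+\sum_{j\ge0}(2^{1-j}+2^{-j})\Big)^n=7^n.$$
If $z$ is injective, only case 2 occurs, and $j_1+\dots+j_i\le i-1$ for all $i$. There are $C_n$ such sequences.

**Step 2: faces for two signals**

In the proof of Property 3(b), choose as representative of each component a stress environment with the smallest first coordinate. We show that $S$ and its pattern now determine the face.

Suppose that two faces share $S$ and the pattern. They then assign each cost environment to the same representative. Suppose that they assign a stress environment $a$ to different representatives, $s$ in the first face and $s'$ in the second. Choose cost environments $b$ and $b'$ assigned to $s$ and $s'$. By Property 2,
$$a\le b,\qquad a\le b',\qquad s'\le b'.$$
Exchanging the two faces if necessary, assume that $b$ is at least as high as $b'$. Since $s'$ is not to the right of $a$, we obtain $s'\le b$. At a generic point of the first face,
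$$y_{b'}=x_{s'}\le y_b=x_a\le y_{b'}.$$
Two distinct components then have the same value, a contradiction.

By Step 1, there are at most $\binom prC_r$ faces of dimension $r$. Summing over $r$ and using $C_r\le4^r$ gives $f_2(p)\le5^p$.

Suppose now that all stress environments are isolated. Every nondecreasing $x$ then extends to a point of the front by $y_b=\max_{a\le b}x_a$. We can therefore perturb a generic point of a face to make $x$ injective, without creating new tight conflicts. By minimality, none is lost either. Every component thus has a single stress environment, so $r=p$ and there are at most $C_p$ faces.

**Step 3: patterns in three dimensions**

Let $R\subset\mathbb R^3$ have $n\ge3$ points. By Property 5 and Schnyder's theorem, $G(R)$ has at most $4n$ edges.

Call a subset of $R$ *free* if it contains no edge and no pair together with its witness. Singletons are free, and $R$ is not. For $2\le j\le n$, the proportion of $j$-subsets that are not free is at most
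$$4n\,\frac{j(j-1)}{n(n-1)}+\binom n2\frac{j(j-1)(j-2)}{n(n-1)(n-2)}\le\frac{3j^3}n.$$

Given an ordering, let $X$ be its longest free initial segment and let $v$ be the next point. By Property 4, the pattern is determined by $X$, $v$ and the pattern on the remaining points. For $|X|=j-1$, there are at most $j\binom nj\cdot3j^3/n$ choices of $(X,v)$. Hence $\rho(n)=h_3(n)/n!$ satisfies $\rho(n)\le1$ and
$$\rho(n)\le\frac3n\sum_{j=2}^n\frac{j^4}{j!}\,\rho(n-j).\tag{2}$$

Fix $z\ge1$ and put $n_0=45z^4e^z$. We claim that $\rho(n)\le z^{n_0-n}$ for all $n$. This is immediate for $n\le n_0$. For $n>n_0$ it follows from (2) by induction, because
$$\sum_{j\ge0}\frac{j^4z^j}{j!}=(z^4+6z^3+7z^2+z)e^z\le15z^4e^z.$$
For a given large $n$, take $z=\ln n-5\ln\ln n$. Then $n_0\le45n/\ln n$, and so
$$h_3(n)\le\frac{n!}{(\ln n)^n}\,e^{o(n)}.$$

**Step 4: patterns in four or more dimensions**

Write $\chi=\chi_k$ and fix $0<\sigma<\lambda_k$. By the definition of $\lambda_k$,
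$$\delta=\chi e^{-\sigma/\chi}-\chi+1>0.$$

**Property 6.** *Let $H$ be a graph with no clique on $\chi+1$ vertices, with vertex weights $s_v\ge0$ of sum at most $\sigma$. Then*
$$J(H):=\sum_{I\text{ independent}}\ \prod_{v\in I}(e^{-s_v}-1)\ \ge\ \delta.$$

We use induction on the number of vertices. If $H$ is complete, possibly empty, pad its weights with zeros to obtain $\chi$ of them. Then $J(H)=\sum_{i=1}^\chi e^{-s_i}-\chi+1\ge\delta$ by convexity.

Otherwise, take nonadjacent vertices $u$ and $v$. Write $\Gamma[w]$ for the closed neighbourhood of a vertex $w$. For any proper induced subgraph $H'$ of $H$ and any vertex $w$ of $H'$, the induction hypothesis gives
$$J(H')=J(H'-w)-(1-e^{-s_w})\,J(H'-\Gamma[w])\le J(H'-w).$$
So deleting vertices from a proper induced subgraph cannot decrease $J$. Put
$$J_u=J(H-\Gamma[u]-v),\quad J_v=J(H-\Gamma[v]-u),\quad J_{uv}=J(H-\Gamma[u]-\Gamma[v]).$$
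Then $J_u\le J_{uv}$ and $J_v\le J_{uv}$. Sorting the independent sets by their intersection with $\{u,v\}$ gives
$$J(H)=c+(J_u-J_{uv})e^{-s_u}+(J_v-J_{uv})e^{-s_v}+J_{uv}\,e^{-s_u-s_v},$$
where $c$ does not depend on $s_u$ or $s_v$.

With $s_u+s_v$ fixed, this is a concave function of $s_u$. Its minimum is reached when one of the two weights is zero. That vertex can then be deleted without changing $J$, and the induction hypothesis applies. This proves Property 6.

*Counting acyclic orientations.* Let $H$ have $n$ vertices and no clique on $\chi+1$ vertices. Consider words on its vertex set, up to commutation of distinct nonadjacent letters. By Cartier and Foata (1969), their generating function by length is $1/I_H(-t)$, where $I_H$ is the independence polynomial.

Apply Property 6 with equal weights. It gives $I_H(-t)\ge\delta$ for $0\le t\le t_0:=1-e^{-\sigma/n}$. The series has nonnegative coefficients, so by Pringsheim's theorem it converges at $t_0$, with sum at most $1/\delta$.

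Let $\alpha(H[X])$ be the number of acyclic orientations of the subgraph induced by $X$. These orientations correspond to the classes of words using each letter of $X$ once. Therefore, for every $L$,
$$\sum_{|X|=L}\alpha(H[X])\le\frac1{\delta\,t_0^{L}}.$$

*Counting patterns.* By the definition of $\chi_k$, some fixed complete $(\chi+1)$-partite graph has dimension greater than $k$. By Property 5, for any set $R$ of $n$ points, $G(R)$ contains no copy of it after at most $n$ edges are deleted.

We now use a theorem of Erdős, Frankl and Rödl (1986). An $n$-vertex graph with no copy of a fixed graph of chromatic number $\chi+1$ can be made free of $(\chi+1)$-cliques by deleting $o(n^2)$ edges. Hence $G(R)$ has a spanning subgraph $H$ with no such clique that omits $o(n^2)$ edges, uniformly in $R$.

Fix $L$, and let $X$ be the set of the first $L$ points of an ordering. Only $o(n^L)$ sets $X$ contain an omitted edge, or a pair together with its witness. For these we record the full order on $X$. For all other sets, Property 4 shows that an acyclic orientation of $H[X]$ suffices. Thus
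$$h_k(n)\le\Big(\frac1{\delta\,t_0^L}+o(n^L)\Big)h_k(n-L).$$
Since $t_0\sim\sigma/n$, for all large $n$ we have
$$\frac{h_k(n)}{n!}\le\frac2{\delta\sigma^L}\cdot\frac{h_k(n-L)}{(n-L)!}.$$
It follows that $\limsup\,(h_k(n)/n!)^{1/n}\le(2/\delta)^{1/L}/\sigma$. Letting $L\to\infty$ and then $\sigma\to\lambda_k$ gives
$$h_k(n)\le\frac{n!}{\lambda_k^{\,n}}\,e^{o(n)}.$$

**Step 5: from patterns to faces**

Put $\Lambda=\ln p$ if $k=3$, and $\Lambda=\lambda_k$ if $k\ge4$. Let $m_0=\lceil p/\sqrt{\ln p}\rceil$. We apply Property 3(b) to the faces of dimension $r=p-m$.

If $m\ge m_0$, their number is at most $\binom prr!=p!/m!\le p!/m_0!$. Since $\ln m_0!\sim p\sqrt{\ln p}$, this is less than $p!/\Lambda^p$ for large $p$.

If $m<m_0$, then $\binom pm=e^{o(p)}$, $\Lambda^m=e^{o(p)}$ and $r!\,r^m\le p!$. Steps 3 and 4 give $h_k(r)\le r!\,\Lambda^{-r}e^{o(p)}$, uniformly in this range. Therefore
$$\binom pr h_k(r)\,r^m\le\frac{p!}{\Lambda^p}\,e^{o(p)}.$$
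Summing over $r$ proves (ii) and (iii). $\square$

## Appendix B. Proof of the upper bound in Theorem 2

Associate with each conflict $a\le b$ the closed rectangle $[a,b]$. By Property 1, the front depends only on which pairs are conflicts. We may therefore assume general position: move $A$ slightly down and left, move $B$ slightly up and right, and then perturb.

We use the theorem of Soto and Telha (2011) on the family of all rectangles with lower left corner in $A$ and upper right corner in $B$. It states that the largest number $\nu$ of pairwise disjoint rectangles equals the smallest number of points meeting all the rectangles.

**Step 1: the front has dimension at least $\nu$**

Take $\nu$ disjoint rectangles $[a_i,b_i]$. Draw an arc $i\to j$ when $i\ne j$ and $a_i\le b_j$. This digraph is acyclic. The fact is standard, and we include the argument.

A cycle of length two would put $a_i\vee a_j$ in both rectangles. On a shortest cycle of greater length, choose $i$ with $a_i$ rightmost, and let $h\to i\to j$ be the arcs at $i$. If $b_j$ is at least as high as $b_i$, then $a_h\le b_j$, which shortens the cycle. Otherwise $a_j\le b_i$, which gives a cycle of length two.

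We can thus number the rectangles so that $a_i\le b_j$ implies $i\le j$. Set
$$y_b=\max\{i/\nu:a_i\le b\},\qquad x_a=\min_{b\ge a}y_b.$$
Then $x_{a_i}=y_{b_i}=i/\nu$, and every environment is in a tight conflict. This point of the front takes at least $\nu$ distinct values, so its tight set has at least $\nu$ components. Hence $\nu\le r$.

**Step 2: encoding a face**

Let $P$ be a set of points meeting all the rectangles, each point lying in at least one rectangle. By Step 1 and the theorem above, we can take $|P|\le r$.

Given $(x,y)$ on the front, put $z_c=\max_{a\le c}x_a$ for $c\in P$. This function is nondecreasing, and $x_a\le z_c\le y_b$ whenever $a\le c\le b$. Every environment is in a tight conflict, whose rectangle contains a point of $P$. Consequently
$$x_a=\min_{c\in P,\ c\ge a}z_c,\qquad y_b=\max_{c\in P,\ c\le b}z_c.\tag{3}$$
Moreover, a conflict $a\le b$ is tight exactly when one point of $P$ attains both extrema in (3).

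The tight set is therefore determined by two weak patterns: that of $z$ on $P$, and that of $-z$ on the reflection of $P$ through the origin. By Step 1 of Appendix A, each has at most $7^r$ possibilities. There are thus at most $49^r$ faces. $\square$
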